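# A Scalar Proof of the Baryamureeba–Steihaug Bounds for Preconditioners in Robust Linear Regression

Claude

*Autonomous unpublished manuscript*

Baryamureeba and Steihaug bound the eigenvalues of $(A^TKA)^{-1}A^TGA$ when the diagonal weight matrices $G$ and $K$ have entries 0 or 1. Their upper bound assumes that $A^TKA$ is nonsingular, and their lower bound assumes that $A^TGA$ is nonsingular as well. We obtain both bounds, with the same constants and hypotheses, from a single estimate for the difference of two real numbers. The proof needs no block partition, matrix norm or eigenvalue perturbation theorem. The same starting point gives bounds for downdates of $A^TA$ with the positive weights of the Fair, Logistic and Huber functions.

## 1. Introduction

Let the observations $y\in\mathbb R^m$ follow the linear model

$$y=Ax+\epsilon, \tag{1}$$

in which $A\in\mathbb R^{m\times n}$ has rank $n<m$. A robust estimate of $x$ is a solution of

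$$\min_x\ \sum_{j=1}^m\rho(z_j),\qquad z=(y-Ax)/\sigma. \tag{2}$$

Here $\sigma>0$ is a fixed scale, and $\rho$ grows more slowly than a quadratic so that outliers have limited effect (Huber, 1981).

The usual algorithms for (2) solve one weighted linear system per iteration. Baryamureeba and Steihaug (2000), cited below as BS, precondition each system by correcting a few weights in a matrix that has already been factored. We regard their Theorem 3.2 as their main theorem. It allows weights to vanish, whereas their Theorems 3.3 and 3.4 apply an earlier bound for positive weights.

This paper gives a simpler proof of that theorem. At an eigenvector, the eigenvalue is a quotient $c/b$ of two weighted sums of the same squares. We estimate $c-b$ term by term. Division by $b$ then gives the upper bound, and division by $c$ gives the lower bound. The quotient is the classical Rayleigh quotient, and we claim no novelty for it. The original proof is the only earlier one we know. It is already brief, and Section 3.1.1 specifies what is saved.

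Section 2 lists the weights. Section 3 contains the proofs, with theorems numbered as in BS. Section 4 gives examples, and Section 5 concludes.

The notation is as follows. The $j$th row of $A$ is $A_{j\cdot}$, the Euclidean norm is $\|\cdot\|$, the conjugate transpose of $u$ is $u^*$, and $a_+=\max(a,0)$. Real eigenvalues of a matrix $X$ are written $\lambda_i(X)$. When they are positive, $\kappa(X)=\lambda_{\max}(X)/\lambda_{\min}(X)$. The main proof uses only the Cauchy–Schwarz inequality and the fact that, for real symmetric $X$,

$$u^*Xu\ge\lambda_{\min}(X)\qquad\text{whenever }\|u\|=1. \tag{3}$$

## 2. Problem Formulation

Newton's method and the iteratively reweighted least squares (IRLS) method both compute a step from

$$A^TGA\,\Delta x=\sigma A^Tv,\qquad v_j=\rho'(z_j), \tag{4}$$

with $G$ diagonal. The first takes $G_{jj}=\rho''(z_j)$ and the second takes $G_{jj}=\rho'(z_j)/z_j$. For the standard functions in Table 1 (Coleman et al., 1980; O'Leary, 1990) we can write $G_{jj}=w(|z_j|/\beta)$, where $\beta>0$ is a tuning constant.

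**Table 1:** Weights $w(t)$, where $t=|z|/\beta$. In every case $w(0)=1$.

| Function | $\rho(z)/\beta^2$ | Newton weight | IRLS weight |
|---|---|---|---|
| Huber | $t^2/2$ if $t\le1$, else $t-1/2$ | $1$ if $t\le 1$, else $0$ | $1/\max(1,t)$ |
| Talwar | $\min(t^2,1)/2$ | $1$ if $t\le 1$, else $0$ | $1$ if $t\le 1$, else $0$ |
| Fair | $t-\log(1+t)$ | $1/(1+t)^2$ | $1/(1+t)$ |
| Logistic | $\log\cosh t$ | $1/\cosh^2t$ | $(\tanh t)/t$ |

## 3. Preconditioner

Let $G$ hold the current weights and $H$ the weights at the last factorization. Both are diagonal with nonnegative entries. Given a set $Q$ of indices to be corrected, define the diagonal matrix $K$ by

$$K_{jj}=\begin{cases}G_{jj},& j\in Q,\\ H_{jj},& j\notin Q.\end{cases} \tag{5}$$

The preconditioner, the coefficient matrix and the preconditioned matrix are

$$B=A^TKA,\qquad C=A^TGA,\qquad M=B^{-1}C. \tag{6}$$

The matrices $B$ and $C$ are positive semidefinite, so each is positive definite if it is nonsingular.

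Suppose that $B$ is nonsingular. Let $\lambda$ be an eigenvalue of $M$ with unit eigenvector $u\in\mathbb C^n$, and put $p_j=|A_{j\cdot}u|^2$. Multiplying $Cu=\lambda Bu$ by $u^*$ gives

$$\lambda=\frac cb,\qquad c=u^*Cu=\sum_jG_{jj}p_j,\qquad b=u^*Bu=\sum_jK_{jj}p_j>0. \tag{7}$$

In particular, $\lambda$ is real and nonnegative. For positive weights, (7) gives a known result. We need it for Theorems 3.3 and 3.4, but not for the main theorem.

**Theorem 3.1** (Baryamureeba et al., 1999). *If $G$ and $K$ have positive diagonal entries, then for every $i$*

$$\min_j\frac{G_{jj}}{K_{jj}}\le\lambda_i(M)\le\max_j\frac{G_{jj}}{K_{jj}}.$$

**Proof:** Since $A$ has rank $n$, the matrix $B$ is nonsingular. By (7), $\lambda$ is the convex combination of the ratios $G_{jj}/K_{jj}$ with coefficients $K_{jj}p_j/b$. ∎

Preconditioners of the form (5) were studied for interior point methods by Wang and O'Leary (1995) and Baryamureeba et al. (1999). Bellavia et al. (2015) adapt them to quadratic programming and restate Theorem 3.1 for general positive definite weight matrices. Avron et al. (2009) analyze the spectrum of least squares preconditioners obtained by adding or dropping rows. The comparison of quadratic forms piece by piece is also the basis of support theory (Boman and Hendrickson, 2003).

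The ratios in Theorem 3.1 become zero or infinite when a weight switches between 0 and 1. The differences $G_{jj}-K_{jj}$ remain bounded, so in that case we read (7) as a statement about $c-b$.

### 3.1 Newton Method Approach

#### 3.1.1 Huber and Talwar Functions

**Theorem 3.2** (BS). *Let $G$ and $H$ be diagonal with entries in $\{0,1\}$, and put*

$$\mathcal J_2=\{j:H_{jj}=0,\ G_{jj}=1\},\qquad \mathcal J_3=\{j:H_{jj}=1,\ G_{jj}=0\}.$$

*Choose $Q_2\subseteq\mathcal J_2$ and $Q_3\subseteq\mathcal J_3$, define $K$ by (5) with $Q=Q_2\cup Q_3$, and set*

$$s_2=\sum_{j\in\mathcal J_2\setminus Q_2}\|A_{j\cdot}\|^2,\qquad s_3=\sum_{j\in\mathcal J_3\setminus Q_3}\|A_{j\cdot}\|^2.$$

*If $B=A^TKA$ is nonsingular, then for every $i$*

$$\lambda_i(M)\le1+\frac{s_2}{\lambda_{\min}(B)}. \tag{8}$$

*If $C=A^TGA$ is also nonsingular, then for every $i$*

$$\lambda_i(M)\ge\left(1+\frac{s_3}{\lambda_{\min}(C)}\right)^{-1}. \tag{9}$$

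**Proof:** Write an eigenvalue as $\lambda=c/b$ by (7). The difference $G_{jj}-K_{jj}$ is $1$ on $\mathcal J_2\setminus Q_2$, is $-1$ on $\mathcal J_3\setminus Q_3$, and is $0$ elsewhere. By Cauchy–Schwarz, $0\le p_j\le\|A_{j\cdot}\|^2$. Hence

$$-s_3\le c-b\le s_2. \tag{10}$$

Divide by $b$, and by $c$ when $C$ is nonsingular. With (3) this gives

$$\lambda-1=\frac{c-b}{b}\le\frac{s_2}{\lambda_{\min}(B)},\qquad \frac1\lambda-1=\frac{b-c}{c}\le\frac{s_3}{\lambda_{\min}(C)}.$$

These are (8) and (9). ∎

BS write $B$ and $C$ in expanded form. Let $A_1$ consist of the rows with $H_{jj}=G_{jj}=1$, and $A_2$ of the rows indexed by $\mathcal J_2$. Then

$$B=A_1^TA_1+\sum_{j\in Q_2\cup(\mathcal J_3\setminus Q_3)}A_{j\cdot}^TA_{j\cdot},\qquad C=A_1^TA_1+A_2^TA_2.$$

The index sets and displayed bounds of the theorem are partly corrupted in our copy of BS. We have restored them from the proof given there and its equations (15)–(18).

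The proof in BS starts from these expansions and writes $C$ as $B$ plus one sum of rank-one matrices minus another. It drops the subtracted sum and bounds the eigenvalues of $B^{-1}C$ in terms of $\|B^{-1}\|_2$. It then does the same for $C^{-1}B$, converts the norms to smallest eigenvalues, and inverts the spectrum.

The dropping of the subtracted sum is correct, but it is stated there without proof. It does not follow by taking norms, because $M$ need not be symmetric and $\|M\|_2$ can exceed the right side of (8); see Section 4.2. The usual way to complete that matrix argument is to pass to $B^{-1/2}CB^{-1/2}$ and use Weyl's monotonicity theorem. In (10) the corresponding step is just $p_j\ge0$. Moreover, one eigenvector serves for both bounds, so there is no second eigenvalue problem.

The proof has three further consequences.

(i) *One-sided bounds.* Under the hypotheses of the theorem, $Q_2=\mathcal J_2$ gives $s_2=0$ and hence $\lambda_i(M)\le1$. This includes every downdate of $A^TA$, where $H=I$ and $\mathcal J_2=\emptyset$. Likewise, $Q_3=\mathcal J_3$ gives $\lambda_i(M)\ge1$. These are the special cases noted in BS.

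(ii) *Stabilized systems.* For singular problems BS replace $B$ and $C$ by $B+\delta I$ and $C+\delta I$, with $\delta>0$. This adds $\delta$ to both $b$ and $c$ and leaves (10) unchanged. Thus (8) and (9) hold for $(B+\delta I)^{-1}(C+\delta I)$ with denominators $\lambda_{\min}(B)+\delta$ and $\lambda_{\min}(C)+\delta$, even if $B$ and $C$ are singular.

(iii) *Other weights.* For arbitrary nonnegative diagonal $G$ and $K$, inequality (10) holds with

$$s_2=\sum_j(G_{jj}-K_{jj})_+\|A_{j\cdot}\|^2,\qquad s_3=\sum_j(K_{jj}-G_{jj})_+\|A_{j\cdot}\|^2.$$

Therefore (8) and (9) hold with these constants, under the same nonsingularity assumptions.

#### 3.1.2 Fair and Logistic Functions

Here and in Section 3.2 we take $H=I$, so that $Q=\emptyset$ gives the constant preconditioner $A^TA$. Define

$$t_j=\begin{cases}0,&j\in Q,\\ |z_j|/\beta,&j\notin Q,\end{cases}\qquad t_{\min}=\min_jt_j,\qquad t_{\max}=\max_jt_j. \tag{11}$$

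With this convention, empty and nonempty $Q$ can be treated together. Let $w$ be positive and nonincreasing with $w(0)=1$, and let $G_{jj}=w(|z_j|/\beta)$. Then $G_{jj}/K_{jj}=w(t_j)$ for every $j$, and Theorem 3.1 becomes

$$w(t_{\max})\le\lambda_i(M)\le w(t_{\min})\le1. \tag{12}$$

The displayed constants of Theorems 3.3 and 3.4 are missing from our copy of BS, so we derive them from (12). Section 4.1 shows that, for $n\ge2$, no smaller interval than $[w(t_{\max}),w(t_{\min})]$ contains the spectrum for every $A$.

**Theorem 3.3.** *Let $H=I$, let $K$ be given by (5), and let $G$ hold the Newton weights. For the Fair function,*

$$\frac1{(1+t_{\max})^{2}}\le\lambda_i(M)\le\frac1{(1+t_{\min})^{2}},\qquad \kappa(M)\le\left(\frac{1+t_{\max}}{1+t_{\min}}\right)^2.$$

*For the Logistic function,*

$$\frac1{\cosh^{2}t_{\max}}\le\lambda_i(M)\le\frac1{\cosh^{2}t_{\min}},\qquad \kappa(M)\le\left(\frac{\cosh t_{\max}}{\cosh t_{\min}}\right)^2.$$

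**Proof:** Both weights are positive and nonincreasing on $[0,\infty)$, with $w(0)=1$. Apply (12). ∎

### 3.2 IRLS Method Approach

The Talwar weights are covered by Theorem 3.2. The other three functions share one bound.

**Theorem 3.4.** *Let $H=I$, let $K$ be given by (5), and let $G$ hold the IRLS weights of the Huber, Fair or Logistic function. Then (12) holds, and*

$$\frac1{1+t_{\max}}\le\lambda_i(M)\le1,\qquad\kappa(M)\le1+t_{\max}.$$

**Proof:** The three weights are positive and nonincreasing. For $(\tanh t)/t$ this holds because $\tanh$ is concave on $[0,\infty)$ and vanishes at $0$. Thus (12) applies. For $t>0$ the respective values of $1/w(t)$ are

$$\max(1,t),\qquad 1+t,\qquad t+\frac{2t}{e^{2t}-1}.$$

Each is at most $1+t$, the last because $e^{2t}-1\ge2t$. ∎

For a given size of $Q$, the number $t_{\max}$ is smallest when $Q$ indexes the largest absolute residuals. This is the selection rule proposed in BS.

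## 4. Examples

### 4.1 Attainment of the Bounds

Let $A$ have rows $(1,0)$, $(0,1)$, $(\alpha,0)$, $(0,\gamma)$. Take $H=\operatorname{diag}(1,1,0,1)$, $G=\operatorname{diag}(1,1,1,0)$ and $Q=\emptyset$. Then

$$B=\operatorname{diag}(1,1+\gamma^2),\qquad C=\operatorname{diag}(1+\alpha^2,1),\qquad M=\operatorname{diag}\!\left(1+\alpha^2,\frac1{1+\gamma^2}\right).$$

Here $s_2=\alpha^2$, $s_3=\gamma^2$ and $\lambda_{\min}(B)=\lambda_{\min}(C)=1$. Hence (8) and (9) are attained simultaneously.

Next let $m>n\ge2$, and let $G$ and $K$ have positive diagonal entries. Select $n$ distinct indices that include a minimizer and a maximizer of $G_{jj}/K_{jj}$. Let the corresponding rows of $A$ be the $n$ coordinate vectors, and let the other rows be zero. Then $M$ is diagonal, with the selected ratios as its entries. Both bounds of Theorem 3.1 are attained, and so are $w(t_{\max})$ and $w(t_{\min})$ in (12).

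### 4.2 Eigenvalues and the Norm of the Preconditioned Matrix

Let $A$ have rows $(1,0)$, $(0,1)$, $(1,1)$. Take $H=I$, $G=\operatorname{diag}(1,0,1)$ and $Q=\emptyset$. Then

$$B=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad C=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad M=\begin{pmatrix}1&1/3\\0&1/3\end{pmatrix}.$$

Since $s_2=0$, the right side of (8) is $1$, which is the largest eigenvalue. However, the first row of $M$ shows that $\|M\|_2\ge\sqrt{10}/3>1$. So (8) cannot be proved by estimating $\|M\|_2$.

## 5. Conclusion

Both bounds of BS for weights in $\{0,1\}$ follow from the scalar inequality $-s_3\le c-b\le s_2$, under the original nonsingularity assumptions. The same inequality covers stabilized systems and general nonnegative weights. For positive weights, reading $c/b$ as an average gives the bounds for downdates of $A^TA$ in the Newton and IRLS methods.

## References

Avron, H., Ng, E., and Toledo, S. (2009). Using Perturbed QR Factorizations to Solve Linear Least-Squares Problems, *SIAM Journal on Matrix Analysis and Applications*, 31: 674–693.

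Baryamureeba, V., and Steihaug, T. (2000). On the Properties of Preconditioners for Robust Linear Regression, Department of Informatics, University of Bergen. Also published as Properties of Preconditioners for Robust Linear Regression, in *Advances in Systems Modelling and ICT Applications*, Fountain Publishers, ISBN 978-9970-02-730-9. Theorem and equation numbers refer to the latter.

Baryamureeba, V., Steihaug, T., and Zhang, Y. (1999). Properties of a Class of Preconditioners for Weighted Least Squares Problems, Technical Report 170, Department of Informatics, University of Bergen.

Bellavia, S., De Simone, V., di Serafino, D., and Morini, B. (2015). Updating Constraint Preconditioners for KKT Systems in Quadratic Programming via Low-Rank Corrections, arXiv:1312.0047, revised version.

Boman, E.G., and Hendrickson, B. (2003). Support Theory for Preconditioning, *SIAM Journal on Matrix Analysis and Applications*, 25: 694–717.

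Coleman, D., Holland, P., Kaden, N., Klema, V., and Peters, S.C. (1980). A System of Subroutines for Iteratively Reweighted Least Squares Computations, *ACM Transactions on Mathematical Software*, 6: 327–336.

Huber, P.J. (1981). *Robust Statistics*, Wiley, New York.

O'Leary, D.P. (1990). Robust Regression Computation Using Iteratively Reweighted Least Squares, *SIAM Journal on Matrix Analysis and Applications*, 11: 466–480.

Wang, W., and O'Leary, D.P. (1995). Adaptive Use of Iterative Methods in Interior Point Methods for Linear Programming, Report CS-TR-3560, University of Maryland.
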